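\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimizing Instance-Wise Performance Measures:\\
The Number of Outputs Needed for $F$-measure and Jaccard Index}
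\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-linear $F$-measures reduce to cost-sensitive classification with one output per label. The instance-wise $F$-measure of multilabel classification is not pseudo-linear, and with $L$ labels every exactly consistent convex surrogate for $F_1$ needs $\Omega(L^2)$ outputs. We determine how many outputs are needed when a regret $\eps$ is tolerated. For every $F_\beta$-measure the answer is
$\Theta\big(L\ell\min\{\ell,\ln(eL/\ell)\}\big)$, where $\ell=\min\{L,\ln(1/\eps)\}$,
for all $\eps$ from zero up to a constant. With many labels, $\Theta(\ln^2(1/\eps))$ outputs per label are therefore necessary and sufficient. The upper bound is attained by an explicit least-squares algorithm with polynomial-time decoding and a regret bound independent of $L$. For $F_1$, it reaches regret $0.01$ with $27$ outputs per label, whatever the number of labels and their dependence. The lower bound holds for all convex losses and all decoders, and follows from a rank inequality for matrices that dominate the inner product on the hypercube. For the Jaccard index we show that the answer is $L/\eps$, up to a power of $\ln(1/\eps)$, once $L\ge\eps^{-3}$. This improves on the best known upper bound $O(L/\eps^2)$. The two measures are increasing functions of each other on every instance, yet their costs per label are exponentially far apart.
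\end{abstract}

\section{Introduction}

A multilabel classifier is often evaluated by comparing the predicted and the true label sets of each example, and averaging over examples. The usual comparisons are the $F$-measure and the Jaccard index, known in segmentation as the Dice score and the intersection over union. Neither is a sum over labels. To optimize them, one typically learns several real-valued outputs under a convex loss and decodes these outputs into a label set. The number of outputs is the number of regressors to be trained, or the width of the last layer of a network.

\citet{parambath} showed that binary and micro-averaged $F$-measures and Jaccard indices are pseudo-linear in the error probabilities. They deduced that these measures are maximized by cost-sensitive classifiers, so that one output per label is enough. They also pointed out that the instance-wise $F$-measure escapes their reduction, and named it as a subject for further work. The known distribution-free methods for this measure use about $L^2$ outputs for $L$ labels. \citet{zhangF,zhangJ} recently proved that exact consistency requires $\Theta(L^2)$ outputs for $F_1$, and $\Theta(2^L)$ for the Jaccard index.

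No learner reaches zero regret from a finite sample. The relevant quantity is thus the number of outputs needed to reach a regret $\eps$, and this paper determines it for both measures. When $L$ is large compared with $1/\eps$, the number of outputs \emph{per label} is
\[
\Theta\big(\ln^2(1/\eps)\big)\quad\text{for $F_\beta$},
\qquad\qquad
\eps^{-1+o(1)}\quad\text{for the Jaccard index}.
\]
For $F_\beta$ our bounds match up to a constant factor all the way down to $\eps=0$. They show that a quadratic number of outputs is needed only when $\eps$ is exponentially small in $L$. For the Jaccard index they answer the question of matching lower bounds raised by \citet{zhangJ}, up to logarithms and for $L\ge\eps^{-3}$. The upper bound $O(L/\eps^2)$ of that paper turns out not to be optimal.

The main difficulty is in the lower bounds. A convex surrogate need not estimate expected scores, so the approximate rank of the score matrix does not bound its dimension. The existing arguments for general convex losses use exact ties between predictions, and give no bound at a prescribed positive tolerance. We give a general criterion that does.

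Section~\ref{sec:bg} fixes notation and reviews earlier work. Section~\ref{sec:analysis} states the results and the algorithm, first for $F_\beta$ and then for the Jaccard index. Section~\ref{sec:cs} draws the consequence for reductions to cost-sensitive classification, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Background and Related Work}\label{sec:bg}

\subsection{Notation and Basic Definitions}

Let $[L]=\{1,\dots,L\}$ be the set of labels, $\Y=2^{[L]}$, and $\Delta$ the set of probability distributions on $\Y$. We write $y\in\Y$ for the true label set, $h\in\Y$ for the predicted one, and $\one_y\in\{0,1\}^L$ for the indicator vector of $y$. For $\beta>0$, the instance-wise measures are
\[
F_\beta(h,y)=\frac{(1+\beta^2)|h\cap y|}{\beta^2|y|+|h|},
\qquad
\Jac(h,y)=\frac{|h\cap y|}{|h\cup y|}=\frac{F_1(h,y)}{2-F_1(h,y)},
\]
with value $1$ when $h=y=\emptyset$. We put $\gamma=\beta^2$ and $c_\beta=(1+\beta^2)/(2\beta)\ge1$. Implicit constants may depend on $\beta$ and on nothing else. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

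A measure $G:\Y\times\Y\to[0,1]$ is extended to distributions in either argument by taking expectations over independent draws. The \emph{regret} of $h$ under $p\in\Delta$ is
\[
\reg(h,p)=\max_{h'\in\Y}G(h',p)-G(h,p).
\]
Here $p$ stands for the conditional distribution $p_x$ of the labels given an input $x$. The regret of a classifier with respect to the Bayes classifier is the average of this quantity over $x$.

A \emph{convex surrogate of dimension $d$} consists of a nonempty convex set $U\subseteq\R^d$, convex losses $\psi_y:U\to[0,\infty)$ for $y\in\Y$, and an arbitrary decoder $\dec:U\to\Y$. We write $\psi_p=\E_{y\sim p}\psi_y$.

\begin{definition}\label{def:cal}
A surrogate is \emph{$\eps$-calibrated} for $G$ if, for every $p\in\Delta$,
\[
\inf\{\psi_p(u): u\in U,\ \reg(\dec(u),p)>\eps\}>\inf_{u\in U}\psi_p(u),
\]
where $\inf\emptyset=+\infty$. The smallest dimension of such a surrogate is denoted by $d_\eps(G)$.
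\end{definition}

Equivalently, every minimizing sequence of $\psi_p$ is eventually decoded with regret at most $\eps$. The number $d_0(G)$ is the convex calibration dimension of \citet{ramaswamy}. Suppose that a surrogate guarantees asymptotic regret at most $\eps'<\eps$ on all data distributions whenever its excess risk vanishes. Then it is $\eps$-calibrated, as one sees on an input space with one point. Lower bounds on $d_\eps$ therefore apply to all such guarantees.

\subsection{Related Work}

\citet{dembczynski} showed that $L^2+1$ statistics of $p$ determine an $F$-optimal prediction. \citet{waegeman} developed this result and analyzed the worst-case regret of simpler rules. Fewer statistics suffice under independence assumptions on the labels \citep{ye,gasse}. \citet{nowak} and \citet{zhang2020} constructed calibrated convex surrogates of dimension $L^2+1$, with regret bounds. Our algorithm follows their scheme of factorizing the score matrix and estimating the mean of one factor.

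Lower bounds for exact calibration go back to \citet{ramaswamy}; see also \citet{finocchiaro}. They rest on the fact that a minimizer of a $d$-dimensional convex loss is shared by an affine family of distributions of codimension at most $d$. We start from the same fact. \citet{zhangF} used it to prove $d_0(F_1)=\Theta(L^2)$, with a distribution under which all supersets of a core set of labels are optimal. Our hard instance for $F_\beta$ is a perturbation of that distribution. \citet{zhangJ} proved $d_0(\Jac)=\Theta(2^L)$, and obtained $d_\eps(\Jac)=O(L/\eps^2)$ from MinHash features. Consistency up to a tolerance was studied for quadratic surrogates by \citet{osokin} and \citet{struminsky}. \citet{nueve} lower the dimension by restricting the distributions instead. We know of no earlier lower bound on $d_\eps$ at a prescribed $\eps>0$ for either measure.

Several of our tools come from other fields. The trigonometric features of Section~\ref{sec:upper} are the homogeneous kernel map of \citet{vedaldi}, applied to the size of a label set. The low numerical rank of Cauchy matrices is classical \citep[see][]{beckermann}. \citet{alon} used the partition theorem of \citet{yao} to find large sign-homogeneous rectangles in low-rank matrices, and our rank inequality builds on this idea. It is also related to the sign-rank of Gap Hamming Distance \citep{frick}, where the entries are constrained from both sides. Our Jaccard surrogate borrows the repeated merging of low-rank summaries from Frequent Directions \citep{ghashami}, and sampling along a sparsifier from deterministic matrix completion \citep{heiman}. Estimating a statistic given earlier ones is the idea behind conditional elicitation \citep{emmer}.

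\section{Theoretical Framework and Analysis}\label{sec:analysis}

Our first result gives the order of $d_\eps(F_\beta)$ jointly in $L$ and $\eps$.

\begin{theorem}\label{thm:F}
For every $\beta>0$ there are positive constants $c,C,\eps_0,L_0$ such that, for all $L\ge L_0$ and $0\le\eps\le\eps_0$, with $\ell=\min\{L,\ln(1/\eps)\}$,
\[
c\,L\ell\min\Big\{\ell,\ln\frac{eL}{\ell}\Big\}
\ \le\ d_\eps(F_\beta)\ \le\
C\,L\ell\min\Big\{\ell,\ln\frac{eL}{\ell}\Big\}.
\]
\end{theorem}

In particular, $d_\eps(F_\beta)=\Theta(L\ln^2(1/\eps))$ for $1/L\le\eps\le\eps_0$, and $d_\eps(F_\beta)=\Theta(L^2)$ for $\eps\le e^{-L}$. We treat the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{Optimizing Instance-Wise $F$-measure by Reduction to Least Squares}\label{sec:upper}

\subsubsection{Approximate Factorization}

For nonempty sets with $|y|=m$ and $|h|=k$, we have
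\begin{equation}\label{eq:sech}
F_\beta(h,y)=c_\beta\,\frac{|h\cap y|}{\sqrt{mk}}\,\sech\Big(\frac12\ln\frac{\gamma m}{k}\Big).
\end{equation}
The fraction is an inner product of unit vectors of $\R^L$. The last factor depends only on the two sizes, and we approximate it by $\ip{A(m)}{B(k)}$, where $A$ and $B$ map $[L]$ to the unit ball of $\R^r$. This leads to the features
\begin{equation}\label{eq:features}
\Phi(y)=\Big(\frac{\one_y\otimes A(|y|)}{\sqrt{|y|}},\,0\Big),
\qquad
\Psi(h)=\Big(\frac{\one_h\otimes B(|h|)}{\sqrt{|h|}},\,0\Big),
\end{equation}
with $\Phi(\emptyset)=(0,1)$ and $\Psi(\emptyset)=(0,1/c_\beta)$. They lie in the unit ball of $\R^{Lr+1}$.

Here is an explicit choice. Let $T=4\ln(26c_\beta^2/\eps)$ and $J=\lceil T^2/(8\pi^2)\rceil$. Let the weights $w_j$, $|j|\le J$, be proportional to $\sech(2\pi^2j/T)$ and sum to one. With $r=2J+1$, set
\begin{equation}\label{eq:trig}
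\begin{gathered}
a(x)=\Big(\sqrt{w_0},\ \big(\sqrt{2w_j}\cos\tfrac{2\pi jx}{T},\ \sqrt{2w_j}\sin\tfrac{2\pi jx}{T}\big)_{j=1}^J\Big),\\
A(m)=a(\ln(\gamma m)),\qquad B(k)=a(\ln k).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:factor}
Let $0\le\eps\le1/e$ and $\ell=\min\{L,\ln(1/\eps)\}$. There are maps $A,B$ with $r=O(\ell\min\{\ell,\ln(eL/\ell)\})$ such that
\begin{equation}\label{eq:approx}
\big|F_\beta(h,y)-c_\beta\ip{\Psi(h)}{\Phi(y)}\big|\le\eps/2
\qquad\text{for all }h,y\in\Y.
\end{equation}
For $\eps>0$, the maps \eqref{eq:trig} satisfy \eqref{eq:approx} for every $L$.
\end{proposition}

The map $a$ is periodic, so it confuses sizes whose ratio is very large. This does no harm, because the fraction in \eqref{eq:sech} is then very small. For this reason $r$ does not grow with $L$. For $F_1$, the choice \eqref{eq:trig} has $r=27$ at $\eps=10^{-2}$ and $r=43$ at $\eps=10^{-3}$.

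\subsubsection{Algorithm for Instance-Wise $F_\beta$ Maximization}

\begin{proposition}\label{prop:regret}
Assume \eqref{eq:approx}. Let $\psi_y(u)=\|u-\Phi(y)\|^2$ and $\dec(u)\in\argmax_h\ip{\Psi(h)}{u}$, with ties broken in a fixed order. This surrogate is $\eps$-calibrated for $F_\beta$. Moreover, for every distribution of $(x,y)$ and every measurable $f$,
\[
\E_x\reg\big(\dec(f(x)),p_x\big)\le\eps+2c_\beta\sqrt{\E\,\psi_y(f(x))-\inf_g\E\,\psi_y(g(x))},
\]
where the infimum is over all measurable functions.
\end{proposition}

Algorithm~\ref{alg} implements this surrogate. For a fixed size $k$ the decoding objective is a sum over the chosen labels, as in \citet{dembczynski}. With linear-time selection, decoding takes $O(L^2r)$ operations. With $n$ training examples one may take $\eps=1/n$, and the approximation error then vanishes with $O(L\ln^2n)$ outputs.

\begin{algorithm}[ht]
\caption{Optimization of the instance-wise $F_\beta$-measure}\label{alg}
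\begin{algorithmic}[1]
\Procedure{Train}{$(x_i,y_i)_{i\le n},\beta,\eps$}
\State compute the targets $\Phi(y_i)$ from \eqref{eq:features} and \eqref{eq:trig}
\State \Return a least-squares regressor $f$ fitted to $(x_i,\Phi(y_i))_{i\le n}$
\EndProcedure
\Procedure{Predict}{$f,x$}
\State write $f(x)=(Q,q_0)$ with $Q\in\R^{L\times r}$; set $h_0=\emptyset$ and $s_0=q_0/c_\beta$
\For{$k=1,\dots,L$}
\State $h_k\gets$ indices of the $k$ largest entries of $QB(k)/\sqrt k$;\quad $s_k\gets$ sum of these entries
\EndFor
\State \Return the set $h_k$ with the largest $s_k$, $0\le k\le L$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bounds for Arbitrary Convex Surrogates}\label{sec:lower}

\subsubsection{A One-Sided Rank Inequality}

We use the following partition theorem, in the form given by \citet[Theorem~3 and Proposition~4]{lehec}.

\begin{theorem}[\citealp{yao}]\label{thm:yao}
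Let $\mu$ be a probability measure on $\R^k$ that vanishes on every affine hyperplane. There are a point $z$ and a partition of $\R^k$, up to boundaries, into $2^k$ convex cones with apex $z$ and measure $2^{-k}$, such that every closed half-space containing $z$ contains one of the cones.
\end{theorem}

\begin{proposition}\label{prop:rank}
Let $M$ be a real matrix with rows and columns indexed by $\{\pm1\}^D$. Suppose that $M(\sigma,\theta)\ge\ip{\sigma}{\theta}/D$ for all $\sigma,\theta$, and that the average entry of $M$ is at most $1/8$. Then $M$ has rank at least $D/23-2$.
\end{proposition}

No upper bound is assumed on individual entries. This matters because $M$ will be built from dual variables of an unknown convex loss, whose size we do not control.

\subsubsection{A Criterion for Large Dimension}

The next result applies to any measure $G$. It asks for a cube of distributions and a cube of randomized predictions. The predictions must be nearly optimal at the center of the first cube, and must gain from being aligned with the true vertex.

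\begin{proposition}\label{prop:cube}
Let $q_\theta$ and $\rho_\sigma$, for $\theta,\sigma\in\{\pm1\}^D$, be distributions on $\Y$, and let $p$ be the average of the $q_\theta$. Suppose that, for some $b\in\R$ and $\eta>0$,
\[
\text{(i)}\quad G(\rho_\sigma,q_\theta)\ge b+\eta\,\frac{\ip{\sigma}{\theta}}{D}\ \text{ for all }\sigma,\theta,
\qquad\quad
\text{(ii)}\quad \max_hG(h,p)\le b+\frac{\eta}{16}.
\]
Then $d_\eps(G)\ge D/23-3$ for every $\eps\le\eta/16$.
\end{proposition}

For example, the Hamming accuracy $1-|h\triangle y|/L$ satisfies the hypotheses with point masses, $D=L$ and $b=\eta=1/2$. Hence no convex surrogate with $o(L)$ outputs guarantees Hamming regret $1/32$. The vertices of the cube may also be mixtures, and then $D$ can be much larger than $L$.

\subsubsection{Application to $F_\beta$}

\begin{proposition}\label{prop:Flower}
There are constants $C_1,C_2$, depending only on $\beta$, with the following property. If $\kappa,\Lambda\ge1$ are integers, $L\ge C_1\kappa e^{4\Lambda}$ and $\eps\le e^{-C_2(\kappa+\Lambda)}$, then
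\[
d_\eps(F_\beta)\ge L\kappa\Lambda/92-3.
\]
\end{proposition}

The construction uses label sets on $\Lambda$ scales of size, with $\kappa$ sizes per scale. It hides one sign for each size and each of about $L/2$ disjoint pairs of labels. The dimension of the cube grows with the product $\kappa\Lambda$, whereas $\ln(1/\eta)$ grows only with the sum $\kappa+\Lambda$. This explains the two logarithmic factors of Theorem~\ref{thm:F}.

\subsection{Beyond $F$-measure: the Jaccard Index}

For pseudo-linear measures, the identity $\Jac=F_1/(2-F_1)$ makes the two optimization problems equivalent. For instance-wise measures the transformation is applied before averaging, and it changes the cost exponentially.

\begin{theorem}\label{thm:J}
There are absolute positive constants $c,C,\eps_0,L_0$ such that, for all $L\ge L_0$ and $0<\eps\le\eps_0$,
\[
c\,L\min\Big\{\frac1\eps,\,L\Big\}\ \le\ d_\eps(\Jac)\ \le\ C\Big(\frac L\eps+\frac1{\eps^4}\Big)\ln^{10}\frac1\eps.
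\]
\end{theorem}

The lower bound is a second application of Proposition~\ref{prop:cube}. For the upper bound, we let later outputs estimate statistics that are selected by earlier outputs. Recall that a map is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

\begin{definition}
A \emph{cascade} with $T$ rounds and width $N$ is a sequence of maps $f_t:\Delta\times\Y\to\R^{M_t}$, $t\in[T]$, that are continuous and semialgebraic in $p$. Its \emph{answers} are $m_t(p)=\E_{y\sim p}f_t(p,y)$. We require that
\begin{enumerate}
\item[(a)] $f_t(p,\cdot)$ depends on $p$ only through $m_1(p),\dots,m_{t-1}(p)$;
\item[(b)] for each $p$, the vectors $f_t(p,y)$, $y\in\Y$, span a space of dimension at most $N_t$, where $N_1+\dots+N_T\le N$.
\end{enumerate}
The cascade \emph{determines $G$ within $\delta$} if any two distributions $p,q$ with the same answers satisfy $|G(h,p)-G(h,q)|\le\delta$ for all $h$.
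\end{definition}

The ambient dimensions $M_t$ are unrestricted. Although a cascade is sequential, it can be carried out by a single convex minimization.

\begin{proposition}\label{prop:cascade}
If a cascade with $T$ rounds and width $N$ determines $G$ within $\delta$, then $d_\eps(G)\le T(2N+1)$ for every $\eps>2\delta$.
\end{proposition}

\begin{proposition}\label{prop:Jcascade}
Let $0<\eps\le1/e$ and $\lambda=\ln(1/\eps)$. There is a cascade with $O(\lambda)$ rounds and width $O(L\lambda^5/\eps+\lambda^9/\eps^4)$ that determines $\Jac$ within $2\eps/5$.
\end{proposition}

The cascade first finds about $1/\eps$ directions outside which $\Phi(y)$ has second moment $O(\eps)$ in every direction. It then expands the Jaccard index to first order in the remaining directions. The error of this expansion is quadratic, which saves a factor $1/\eps$ over random features.

\begin{remark}
Unlike Algorithm~\ref{alg}, the surrogate behind Theorem~\ref{thm:J} is an existence result. We claim neither efficient decoding nor good conditioning for it.
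\end{remark}

\section{Relationship to Cost-Sensitive Classification}\label{sec:cs}

Consider a reduction to $d$ binary cost-sensitive problems that are fixed in advance. In problem $i$, the decision $s_i\in\{0,1\}$ costs $C_i(s_i,y)\ge0$, and this cost may depend on the whole label set $y$. An arbitrary rule maps $(s_1,\dots,s_d)$ to a prediction. Say that the reduction \emph{has regret $\eps$} if, for every $p$, every vector of Bayes-optimal binary decisions is mapped to a prediction of regret at most $\eps$.

\begin{corollary}\label{cor:cs}
Every such reduction with regret $\eps$ uses at least $d_\eps(G)$ binary problems. For $L\ge L_0$ and $1/L\le\eps\le\eps_0$, this is $\Omega(L\ln^2(1/\eps))$ for $F_\beta$ and $\Omega(L/\eps)$ for the Jaccard index.
\end{corollary}

So no fixed system of costs with a bounded number of binary problems per label can reach arbitrarily small regret for all $L$. If the binary learners return probabilities, the order $L\ln^2(1/\eps)$ is attained for $F_\beta$. Indeed, estimating the mean of a coordinate $\Phi_i(y)$ amounts to estimating the class probability of a binary problem in which each example has positive and negative weights $(1\pm\Phi_i(y))/2$.

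\section{Conclusion}\label{sec:concl}

We determined, up to a constant factor, the number of outputs that a convex method needs for the instance-wise $F_\beta$-measure at every small tolerance. A least-squares reduction attains this number. We also determined it for the Jaccard index, up to logarithmic factors, when $L\ge\eps^{-3}$. As in the exact theory, the lower bounds concern one surrogate that must serve all distributions. Their constants have not been optimized.

For the Jaccard index, it remains open to remove the logarithmic gap, to treat $L<\eps^{-3}$, and to approach $L/\eps$ outputs with a computationally practical method. Proposition~\ref{prop:cube} uses nothing specific to label sets, and may be useful for other structured prediction problems.

\appendix
\section{Proofs of Propositions, Theorems and Corollaries}\label{app}

\subsection*{Proof of Proposition~\ref{prop:factor}}

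If $h$ or $y$ is empty, the error in \eqref{eq:approx} is zero. Otherwise put $x=\ln(\gamma m/k)$. By \eqref{eq:sech} and $|h\cap y|\le\min\{m,k\}$, the error is at most
\begin{equation}\label{eq:err}
c_\beta\,e^{-|\ln(m/k)|/2}\,\big|\sech(x/2)-\ip{A(m)}{B(k)}\big|.
\end{equation}

\emph{The trigonometric maps.} The Fourier transform of $\sech(x/2)$ is $2\pi\sech(\pi\omega)$. By Poisson summation,
\[
\sum_{i\in\mathbb Z}\sech\frac{x+iT}2=\sum_{j\in\mathbb Z}\frac{2\pi}T\sech\Big(\frac{2\pi^2j}T\Big)\cos\frac{2\pi jx}T.
\]
Let $s(x)$ be the right-hand sum restricted to $|j|\le J$, so that $\ip{A(m)}{B(k)}=s(x)/s(0)$. We use $\sech t\le2e^{-|t|}$. The terms with $|j|>J$ contribute at most $(4/\pi)e^{-2\pi^2J/T}\le(4/\pi)e^{-T/4}$. For $|x|\le T/2$, the terms with $i\ne0$ contribute at most $4e^{-T/4}/(1-e^{-T/2})\le5e^{-T/4}$. Thus $|s(x)-\sech(x/2)|\le6.5\,e^{-T/4}$ on this interval.

Since $|s(x)|\le s(0)$, dividing by $s(0)$ changes $s(x)$ by at most $|1-s(0)|\le6.5\,e^{-T/4}$. So \eqref{eq:err} is at most $13c_\beta e^{-T/4}$ when $|x|\le T/2$. When $|x|>T/2$, we have
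\[
e^{-|\ln(m/k)|/2}\le\max\{\beta,1/\beta\}\,e^{-T/4}\le2c_\beta e^{-T/4},
\]
and \eqref{eq:err} is at most $4c_\beta^2e^{-T/4}$. Both bounds are at most $13c_\beta^2e^{-T/4}=\eps/2$. Here $r=O(\ln^2(1/\eps))$.

\emph{A second construction.} The functions $\varphi_u(t)=\sqrt{2u}\,e^{-ut}$, $u>0$, are unit vectors of $L^2(0,\infty)$, and $\ip{\varphi_{\gamma m}}{\varphi_k}=\sech(x/2)$. Let $A(m)$ and $B(k)$ be the orthogonal projections of $\varphi_{\gamma m}$ and $\varphi_k$ on a subspace $V$ of dimension $r$. By \eqref{eq:err}, it suffices that every $\varphi_{\gamma m}$ be within $\eps/(2c_\beta)$ of $V$.

We put $\varphi_{\gamma m}$ in $V$ for all $m\le\ell$. If $\ell=L$, we are done with $r\le L$. Otherwise $\ell=\ln(1/\eps)$. For $u\in[v,2v]$, expand
\[
\varphi_u(t)=\sqrt{2u}\sum_{j\ge0}\frac{(2v-u)^j}{j!}\,t^je^{-2vt}.
\]
The squared norm of $t^je^{-2vt}$ is $(2j)!/(4v)^{2j+1}$, so term $j$ has norm at most $4^{-j}\binom{2j}j^{1/2}\le2^{-j}$. It is therefore enough to add to $V$ the functions $t^je^{-2vt}$ with $0\le j<\lceil\log_2(4c_\beta/\eps)\rceil$ and $v=\gamma\ell2^i$, $0\le i<\lceil\log_2(L/\ell)\rceil$. This gives $r=O(\ell\ln(eL/\ell))$. We take the smaller of the two constructions. \qed

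\subsection*{Proof of Proposition~\ref{prop:regret}}

Let $\bar u=\E_{y\sim p}\Phi(y)$, so that $\psi_p(u)-\min\psi_p=\|u-\bar u\|^2$. Let $h^\star$ be optimal for $p$ and let $h=\dec(u)$. By \eqref{eq:approx}, and because $\ip{\Psi(h^\star)-\Psi(h)}{u}\le0$,
\[
\reg(h,p)\le\eps+c_\beta\ip{\Psi(h^\star)-\Psi(h)}{\bar u-u}\le\eps+2c_\beta\|u-\bar u\|.
\]
For fixed $p$ the regret takes finitely many values, so a regret above $\eps$ keeps $\|u-\bar u\|$ bounded away from zero. This proves calibration. The last claim follows by averaging over $x$ and applying Jensen's inequality. \qed

\subsection*{Proof of Proposition~\ref{prop:rank}}

Let $k\ge1$ be the rank, and write $M(\sigma,\theta)=\ip{a_\sigma}{b_\theta}$ with vectors of $\R^k$. Let $\mu$ be the uniform measure on the cube and $\bar a=\E_\sigma a_\sigma$. The column averages $\ip{\bar a}{b_\theta}$ are nonnegative and have mean at most $1/8$. By Markov's inequality, the set $\Theta'=\{\theta:\ip{\bar a}{b_\theta}\le1/4\}$ has $\mu(\Theta')\ge1/2$.

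\emph{Step 1.} There are $z\in\R^k$ and sets $S_1,\dots,S_{2^k}\subseteq\Theta'$, each with $\mu(S_j)\ge2^{-k-1}$, such that
\begin{equation}\label{eq:yy}
\text{for every $a\in\R^k$ there is $j$ with }\ip{a}{b_\theta}\le\ip az\text{ for all }\theta\in S_j.
\end{equation}
To see this, apply Theorem~\ref{thm:yao} to the law of $b_\theta+\tau\xi$, where $\theta$ is uniform on $\Theta'$, $\xi$ is an independent standard Gaussian vector, and $\tau>0$. Call the apex $z_\tau$ and the cones $K_j^\tau$. Every closed half-space containing $z_\tau$ has mass at least $2^{-k}$, so $z_\tau$ stays bounded as $\tau\to0$. Along some sequence $\tau\to0$, we have $z_\tau\to z$ and $\mathbb P_\xi(b_\theta+\tau\xi\in K_j^\tau)\to\omega_{j\theta}$ for all $j$ and $\theta$.

Let $S_j=\{\theta\in\Theta':\omega_{j\theta}>0\}$. The numbers $\omega_{j\theta}\in[0,1]$ have average $2^{-k}$ over $\Theta'$, so $|S_j|\ge2^{-k}|\Theta'|$. Given $a$, some $j$ satisfies $K_j^\tau\subseteq\{v:\ip av\le\ip a{z_\tau}\}$ infinitely often along the sequence. For this $j$, the inequality $\ip a{b_\theta}>\ip az$ forces $\omega_{j\theta}=0$. This proves \eqref{eq:yy}.

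\emph{Step 2.} Taking $a=-\bar a$ in \eqref{eq:yy} gives $\ip{\bar a}z\le1/4$. Taking $a=a_\sigma$ gives
\[
\ip{a_\sigma}z\ge\min_j\max_{\theta\in S_j}\ip\sigma\theta/D.
\]
The right side is always at least $-1$. It is at least $1/2$ if $\sigma$ is within Hamming distance $D/4$ of every $S_j$. Let $\alpha$ be the measure of the remaining $\sigma$. Averaging over $\sigma$ gives $1/4\ge(1-\alpha)/2-\alpha$, so $\alpha\ge1/6$. Hence, for some $j$, the set $S'$ of points at distance more than $D/4$ from $S_j$ has $\mu(S')\ge2^{-k}/6$.

\emph{Step 3.} Let $m$ be the mean distance to $S_j$. The distance changes by at most one when a coordinate is flipped. The bounded differences inequality \citep{mcdiarmid} therefore gives $\mu(S_j)\le e^{-2m^2/D}$ and $\mu(S')\le e^{-2(D/4-m)_+^2/D}$. Multiplying,
\[
4^{-k}/12\le\mu(S_j)\mu(S')\le e^{-D/16}.
\]
Thus $k\ge(D/16-\ln12)/\ln4\ge D/23-2$. \qed

\subsection*{Proof of Proposition~\ref{prop:cube}}

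Take an $\eps$-calibrated surrogate of dimension $d$. Let $\chi_\theta=\psi_{q_\theta}$, extended by $+\infty$ outside $U$. These are proper convex functions with a common domain. The conjugate of their sum is therefore the infimal convolution of their conjugates, and this infimum is attained \citep[Theorem~16.4]{rockafellar}. Evaluating at the origin, we obtain vectors $g_\theta\in\R^d$ with $\sum_\theta g_\theta=0$ and
\[
\inf_U\sum_\theta\chi_\theta=\sum_\theta c_\theta,
\qquad\text{where } c_\theta=\inf_{u\in U}\big(\chi_\theta(u)-\ip{g_\theta}u\big)\in\R.
\]

Let $(u_i)$ be a minimizing sequence of $\sum_\theta\chi_\theta$. After passing to a subsequence, $\dec(u_i)$ is a fixed set $h_0$. The numbers $\chi_\theta(u_i)-\ip{g_\theta}{u_i}-c_\theta$ are nonnegative, and their sum over $\theta$ tends to zero. So each of them tends to zero.

Now let $\nu$ be any distribution on the cube with $\E_\nu g_\theta=0$, and let $q=\E_\nu q_\theta$. Then $\psi_q\ge\E_\nu c_\theta$ on $U$, and $\psi_q(u_i)\to\E_\nu c_\theta$. Thus $(u_i)$ is also a minimizing sequence of $\psi_q$, and calibration gives $\reg(h_0,q)\le\eps$. In particular, $G(\rho_\sigma,q)\le G(h_0,q)+\eps$ for each $\sigma$. Put $w(\theta)=G(h_0,q_\theta)-b+\eps$. By (i),
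\[
\E_\nu\big[\eta\ip\sigma\theta/D-w(\theta)\big]\le0
\qquad\text{whenever }\E_\nu g_\theta=0.
\]
The uniform $\nu$ satisfies the constraint. By linear programming duality, for each $\sigma$ there is $\lambda_\sigma\in\R^d$ such that
\[
\eta\ip\sigma\theta/D\le w(\theta)+\ip{\lambda_\sigma}{g_\theta}\qquad\text{for all }\theta.
\]
Let $M(\sigma,\theta)$ be the right side divided by $\eta$. This matrix has rank at most $d+1$. Its average entry is $(G(h_0,p)-b+\eps)/\eta$, which is at most $1/8$ by (ii). Proposition~\ref{prop:rank} gives $d+1\ge D/23-2$. \qed

\subsection*{Proof of Proposition~\ref{prop:Flower}}

We use the standard fact that a vector of $[0,1]^L$ with integer sum $m$ is a convex combination of indicator vectors of $m$-element sets. It is therefore the vector of inclusion probabilities of a random set of size exactly $m$.

\emph{Step 1: sizes.} Let $\Gamma=\max\{\gamma,1/\gamma\}$ and $C_1=40\Gamma^2$, and put
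\[
r=\kappa\Lambda,\qquad R=e^{2\Lambda},\qquad t=\frac L{5\Gamma R^2}\ge8\Gamma\kappa.
\]
For $j\in[r]$, the interval $I_j=[te^{(2j-1)/\kappa},\,te^{2j/\kappa}]$ lies in $[t,tR]$ and has length at least $t/\kappa\ge\Gamma$. So it contains an integer $v_j$, and a number $u_j=\gamma m_j$ with $m_j$ an integer. Note that $tR\le L/5$.

Choose an integer $c\in[t/4,t/2]$ with $L-c$ even. Split the labels into a core of size $c$ and $n=(L-c)/2\ge L/4$ pairs. Let $D=nr$, and index the coordinates of $\theta$ and $\sigma$ by $(i,j)\in[n]\times[r]$.

\emph{Step 2: distributions.} Put $x_j=m_j/(u_j+L)$. Then
\[
\frac t{2\Gamma L}\le x_j\le\frac{\Gamma tR}L=\frac1{5R},
\qquad
x_j\Big(1+\frac{u_j}c\Big)\le\frac{1+4R}{5R}\le1.
\]
To draw from $q_\theta$, choose $j$ uniformly in $[r]$, and then a set of size $m_j$ with the following inclusion probabilities. Each core label has probability $x_j(1+u_j/c)$. The two labels of pair $i$ have probabilities $x_j(1+\theta_{ij})$ and $x_j(1-\theta_{ij})$. These numbers lie in $[0,1]$ and sum to $x_j(u_j+L)=m_j$, as required.

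Under $p$ and given $j$, a prediction with $k_0\le c$ core labels and $k_1$ other labels has expected score
\[
(1+\gamma)x_j\,\frac{u_jk_0/c+k_0+k_1}{u_j+k_0+k_1}\le(1+\gamma)x_j.
\]
So (ii) holds with $b=(1+\gamma)r^{-1}\sum_jx_j$ and any $\eta>0$.

\emph{Step 3: predictions.} Let $\pi_l=(v_l-c)/(2n)$, which lies in $[t/(2L),1/2]$. Let $w_{il}$ be numbers with $|w_{il}|\le t/(2L)$, to be chosen in terms of $\sigma$. To draw from $\rho_\sigma$, choose $l$ uniformly in $[r]$. Then draw a set of size $v_l$ that contains the core and includes the two labels of pair $i$ with probabilities $\pi_l+w_{il}$ and $\pi_l-w_{il}$.

Given $j$ and $l$, the denominator of $F_\beta$ is $u_j+v_l$, and the expected intersection is $x_j(u_j+v_l)+2x_j\sum_i\theta_{ij}w_{il}$. With $K_{jl}=x_j/(u_j+v_l)$, it follows that
\begin{equation}\label{eq:gain}
F_\beta(\rho_\sigma,q_\theta)=b+\frac{2(1+\gamma)}{r^2}\sum_{i,j}\theta_{ij}\sum_lK_{jl}w_{il}.
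\end{equation}

\emph{Step 4: inverting $K$.} The $u_j$ are distinct, and so are the $v_l$. The Cauchy matrix $H_{jl}=1/(u_j+v_l)$ is therefore invertible, and Cauchy's formula gives
\[
|(H^{-1})_{lj}|=\frac{\prod_{k=1}^r(u_j+v_k)(v_l+u_k)}{(u_j+v_l)\prod_{k\ne j}|u_j-u_k|\prod_{k\ne l}|v_l-v_k|}.
\]
Since $u_k$ and $v_k$ are within a factor $e^{1/\kappa}$ of each other, this is at most
\[
e^{2r/\kappa}\,\frac{4u_jv_l}{u_j+v_l}\,\prod_{k\ne j}\frac{u_j+u_k}{|u_j-u_k|}\,\prod_{k\ne l}\frac{v_l+v_k}{|v_l-v_k|}.
\]
The first factor equals $R$, and the second is at most $2tR$. We have $|\ln(u_k/u_j)|\ge|k-j|/\kappa$, and likewise for the $v_k$. So the logarithm of each product is at most
\[
2\sum_{k\ge1}\ln\coth\frac k{2\kappa}\le4\kappa\int_0^\infty\ln\coth x\,dx=\frac{\pi^2\kappa}2.
\]
Using $1/x_j\le2\Gamma L/t$, every entry of $K^{-1}$ is at most $4\Gamma LR^2e^{\pi^2\kappa}$ in absolute value.

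\emph{Step 5: conclusion.} Set
\[
\tau=\big(40\Gamma^2rLR^4e^{\pi^2\kappa}\big)^{-1},
\qquad
w_{il}=\tau\sum_j(K^{-1})_{lj}\sigma_{ij}.
\]
Then $|w_{il}|\le1/(10\Gamma R^2)=t/(2L)$, as Step 3 requires. By \eqref{eq:gain}, condition (i) holds with equality, with
\[
\eta=\frac{2(1+\gamma)\tau n}r\ge\frac1{80\Gamma^2r^2R^4e^{\pi^2\kappa}}\ge16\,e^{-C_2(\kappa+\Lambda)}
\]
for a suitable $C_2$. Proposition~\ref{prop:cube} applies with $D\ge L\kappa\Lambda/4$. \qed

\subsection*{Proof of Theorem~\ref{thm:F}}

The upper bound follows from Propositions~\ref{prop:factor} and~\ref{prop:regret}. For the lower bound, let $a=\min\{1/4,\,1/(4C_2),\,1/(2e^5C_1)\}$. Choose $\eps_0$ and $L_0$ so that $\ell\ge1/a$ and $L\ge552$. Put
\[
\kappa=\lceil a\ell\rceil,\qquad\Lambda=\big\lceil a\min\{\ell,\ln(eL/\ell)\}\big\rceil.
\]
Then $1\le\Lambda\le\kappa\le2a\ell$, so $C_2(\kappa+\Lambda)\le\ell\le\ln(1/\eps)$. Also $e^{4\Lambda}\le e^5L/\ell$, so $C_1\kappa e^{4\Lambda}\le L$. Proposition~\ref{prop:Flower} gives
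\[
d_\eps(F_\beta)\ge\frac{L\kappa\Lambda}{184}\ge\frac{a^2}{184}\,L\ell\min\{\ell,\ln(eL/\ell)\},
\]
which is the claim. \qed

\subsection*{Proof of Theorem~\ref{thm:J}}

The upper bound follows from Propositions~\ref{prop:cascade} and~\ref{prop:Jcascade}, which are proved below. We prove the lower bound.

Let $n=\lfloor L/4\rfloor$. Take a core of $n$ labels and $n$ disjoint triples of other labels. The remaining labels never occur, and predicting them can only lower the score. Put
\[
R=\Big\lfloor\min\Big\{\frac n{2064},\frac1{5504\,\eps}\Big\}\Big\rfloor,
\qquad D=nR,\qquad\eta=\frac1{344R},\qquad b=\frac12-\frac\eta{32}.
\]
We have $R\ge1$ for suitable $L_0$ and $\eps_0$, and $\eps\le\eta/16$. Write $\theta=(\theta_1,\dots,\theta_R)$ with $\theta_j\in\{\pm1\}^n$, and likewise for $\sigma$.

To draw from $q_\theta$, choose $j\in[R]$ and a sign $\xi$ uniformly. Take the core and, independently, one label from each triple $i$, with probabilities $(1+\xi\theta_{ji})/3$, $(1-\xi\theta_{ji})/3$ and $1/3$. To draw from $\rho_\sigma$, choose $l\in[R]$ uniformly. Take the core and, from triple $i$, the first label if $\sigma_{li}=1$ and the second otherwise. All these sets have size $2n$.

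\emph{Condition (i).} Let $s_{lj}=\ip{\sigma_l}{\theta_j}/n$. Given $j,l,\xi$, the size $I$ of the intersection has mean $n(4+\xi s_{lj})/3$. The score $I/(4n-I)$ is convex in $I$. By Jensen's inequality, the expected score given $j,l$ is at least
\[
\frac12\Big(\frac{4+s_{lj}}{8-s_{lj}}+\frac{4-s_{lj}}{8+s_{lj}}\Big)=\frac{32+s_{lj}^2}{64-s_{lj}^2}\ge\frac12+\frac{s_{lj}^2}{43}.
\]
We drop the squares with $l\ne j$ and use $s^2\ge s/8-1/256$ for the others. This gives
\[
\Jac(\rho_\sigma,q_\theta)\ge\frac12+\frac1{43R}\Big(\frac{\ip\sigma\theta}{8D}-\frac1{256}\Big)=b+\eta\,\frac{\ip\sigma\theta}D.
\]

\emph{Condition (ii).} Under $p$, the labels chosen in the triples are independent and uniform. Consider a prediction with $k_0\le n$ core labels and $k_1$ labels from the triples. Its score is $\phi(I)=I/(S-I)$, where $S=2n+k_0+k_1\le6n$. The variable $I$ has mean $k_0+k_1/3$ and variance at most $n/4$. On $[0,k_0+k_1]$ we have $\phi''\le2S/(2n)^3\le3/(2n^2)$. By Taylor's formula,
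\[
\E\,\phi(I)\le\frac{k_0+k_1/3}{2n+2k_1/3}+\frac3{16n}\le\frac12+\frac\eta{32}=b+\frac\eta{16},
\]
where we used $n\ge2064R=6/\eta$.

Proposition~\ref{prop:cube} gives $d_\eps(\Jac)\ge nR/23-3=\Omega(L\min\{1/\eps,L\})$. \qed

\subsection*{Proof of Proposition~\ref{prop:cascade}}

We use the following standard facts \citep[Chapters~2 and~4]{dries}. The image of a semialgebraic set under a semialgebraic map is semialgebraic and has no larger dimension. The dimension of the set is at most the dimension of the image plus the largest dimension of a fiber.

\emph{Step 1: few coordinates.} Let $X_t=\{(m_1(p),\dots,m_t(p)):p\in\Delta\}$. By (a) and (b), the fibers of the projection $X_t\to X_{t-1}$ have dimension at most $N_t$. By induction $\dim X_t\le N$, and so $\dim m_t(\Delta)\le N$.

The nonzero differences $z$ of points of $m_t(\Delta)$ form a set of dimension at most $2N$. For each such $z$, the linear maps $\Pi:\R^{M_t}\to\R^{2N+1}$ with $\Pi z=0$ form a subspace of codimension $2N+1$. These subspaces cannot cover all linear maps. Hence some $\Pi_t$ is injective on $m_t(\Delta)$.

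Put $u_t(p)=\Pi_tm_t(p)$. Then $\Pi_tf_t(p,y)$ is a function of $u_{<t}(p)=(u_1(p),\dots,u_{t-1}(p))$. This function is continuous, because $\Delta$ is compact and so $u_{<t}$ is a quotient map onto its image. By the Tietze extension theorem, there are continuous maps $g_t(\cdot,y)$, defined on the whole space, such that
\[
u_t(p)=\E_{y\sim p}\,g_t(u_{<t}(p),y).
\]

\emph{Step 2: one convex loss.} Fix compact boxes $Q_t\supseteq u_t(\Delta)$, and let $U_t=Q_1\times\dots\times Q_t$. We claim that for every $t$ and $\tau>0$ there are nonnegative polynomials $\psi_y$, with positive definite Hessians on $U_t$, such that the minimizer of $\psi_p$ on $U_t$ is within $\tau$ of $u_{\le t}(p)$ for all $p$. The case $t=0$ is trivial.

For the induction step, choose polynomial maps $\tilde g(\cdot,y)$ within $\tau/4$ of $g_t(\cdot,y)$ on $U_{t-1}$. Choose $0<\tau'\le\tau/4$ such that each $g_t(\cdot,y)$ varies by at most $\tau/4$ between points of $U_{t-1}$ at distance at most $2\tau'$. Let $\psi'_y$ be given by the claim for $t-1$ and $\tau'$, and set
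\[
\psi_y(u,v)=\psi'_y(u)+\alpha\|v-\tilde g(u,y)\|^2,\qquad(u,v)\in U_{t-1}\times Q_t.
\]
The Hessian has diagonal blocks $\nabla^2\psi'_y+O(\alpha)$ and $2\alpha I$, and off-diagonal blocks $O(\alpha)$, uniformly on $U_t$. The Schur complement of $2\alpha I$ is $\nabla^2\psi'_y+O(\alpha)$. So the Hessian is positive definite for small $\alpha>0$.

Let $(u,v)$ minimize $\psi_p$. Then $\psi'_p(u)\le\min\psi'_p+O(\alpha)$, and $\psi'_p$ is strongly convex uniformly in $p$. For small $\alpha$, independent of $p$, it follows that $\|u-u_{<t}(p)\|\le2\tau'\le\tau/2$. The point $v$ is the projection of $\E_{y\sim p}\tilde g(u,y)$ on $Q_t$, and $Q_t$ contains $u_t(p)$. Hence $\|v-u_t(p)\|\le\tau/2$. This proves the claim.

\emph{Step 3: the decoder.} Write $u(p)=u_{\le T}(p)$. The pairs $(p,q)$ with $\max_h|G(h,p)-G(h,q)|\ge\eps/2$ form a compact set. On this set $u(p)\ne u(q)$, since $\eps/2>\delta$. So there is $\tau>0$ such that $\|u(p)-u(q)\|\le4\tau$ implies $\max_h|G(h,p)-G(h,q)|<\eps/2$.

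Take the losses of Step 2 for $T$ and this $\tau$. To decode $v\in U_T$, choose $q$ minimizing $\|u(q)-v\|$ and return an optimal prediction for $q$. If $v$ is within $\tau$ of the minimizer of $\psi_p$, then $\|v-u(p)\|\le2\tau$. Hence $\|u(q)-u(p)\|\le4\tau$, and the regret under $p$ is at most $\eps$. By strong convexity, all other $v$ have excess risk bounded away from zero. \qed

\subsection*{Proof of Proposition~\ref{prop:Jcascade}}

Apply Proposition~\ref{prop:factor} with the maps \eqref{eq:trig}, $\beta=1$ and tolerance $\eps/20$. The features have dimension $n_0=O(L\lambda^2)$. Let $K=\lceil\log_2(20/\eps)\rceil$. The function $z/(2-z)=\sum_{j\ge1}(z/2)^j$ is $2$-Lipschitz on $[-1,1]$, so
\begin{equation}\label{eq:series}
\Big|\Jac(h,y)-\sum_{j=1}^K2^{-j}\ip{\Psi(h)}{\Phi(y)}^j\Big|\le\frac\eps{10}.
\end{equation}
For a power of two $r$, put $H=2\log_2r$ and $\delta=3(H+1)/\sqrt r$. Take the smallest $r$ with $24\delta^2\le\eps/5$. Then $K\le r=O(\lambda^2/\eps)$ and $H=O(\lambda)$. Pad the features with zeros, so that their dimension $n\le n_0+r^3$ is a multiple of $r^3=2^Hr$.

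Fix $p$, let $y\sim p$ and $Z=\Phi(y)$, and write $|X|_2=(\E X^2)^{1/2}$. To \emph{query} a random vector means to use it as the next $f_t(p,y)$. We say that a random vector has \emph{span at most $k$} if, for each $p$, its values over all $y\in\Y$ lie in a subspace of dimension at most $k$.

For a symmetric matrix $S$ and $s>0$, let $P(S,s)$ be obtained by applying $x\mapsto1-s/\max\{x,s\}$ to the eigenvalues of $S$. This matrix is continuous and semialgebraic in $(S,s)$. Its rank is the number of eigenvalues of $S$ above $s$, and
\begin{equation}\label{eq:soft}
0\preceq P\preceq I,\qquad(I-P)S(I-P)\preceq sI.
\end{equation}
Every query below is built from earlier answers by continuous semialgebraic operations. So only the spans and the accuracy need to be checked. Throughout, $v$ is an arbitrary vector with $\|v\|\le1$.

\emph{Stage 1: compression within blocks.} For $0\le t\le H$, divide the coordinates into $B_t=n/(2^tr)$ consecutive blocks of size $2^tr$, called blocks of level $t$. We construct vectors $Z_t$ with $\|Z_t\|\le1$ whose restriction to each block of level $t$ has span at most $r$. Start with $Z_0=Z$.

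The restriction $Z_{t-1,b}$ of $Z_{t-1}$ to a block $b$ of level $t$ has span at most $2r$. In one round, query $Z_{t-1,b}Z_{t-1,b}^\top$ for all these blocks. This query has span at most $4r^2B_t\le2nr$. Let $\Sigma_b$ be the answers, and set
\[
s_b=\frac{\tr\Sigma_b+1/B_t}r,\qquad Z_{t,b}=P(\Sigma_b,s_b)\,Z_{t-1,b}.
\]
The matrix $P(\Sigma_b,s_b)$ has rank at most $r$, as required. By \eqref{eq:soft} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:level}
|\ip v{Z_{t-1}-Z_t}|_2\le\sum_b\|v_b\|\sqrt{s_b}\le\Big(\sum_bs_b\Big)^{1/2}\le\sqrt{2/r}.
\end{equation}

\emph{Stage 2: compression across blocks.} Let $B=B_H=n/r^3$ and $\Sigma=\E Z_HZ_H^\top$. \citet{bss} show that, for every $k>1$, a graph on $m$ vertices with Laplacian $\mathcal L$ has a reweighted subgraph with at most $\lceil k(m-1)\rceil$ edges whose Laplacian $\mathcal L'$ satisfies
\[
\mathcal L\preceq\mathcal L'\preceq\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^2\mathcal L.
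\]
Apply this to the complete graph on $2B$ vertices, with $k=O(r^2)$ chosen so that the last factor is at most $1+1/r$. The symmetric matrix $W=2BI-\mathcal L'$ has $O(Br^2)$ nonzero entries and satisfies $\|W-\one\one^\top\|\le2B/r$. It does not depend on $p$.

Query the $B$ numbers $\|Z_{H,b}\|^2$, and put $\omega_b=\E\|Z_{H,b}\|^2+1/B$. Then $\sum_b\omega_b\le2$. Place intervals of lengths $\omega_1,\dots,\omega_B$ consecutively in $[0,2]$, starting at $0$. Divide $[0,2]$ into $2B$ cells of length $1/B$. Let $o_{ib}$ be the length of the overlap of cell $i$ with interval $b$, and let $S_{ib}=o_{ib}/\omega_b$. Each column of $S$ sums to one. Each row has at most two nonzero entries, because $\omega_b\ge1/B$. So $W'=S^\top WS$ has $O(Br^2)$ nonzero entries.

Next query the matrix whose $(b,b')$ block is $W'_{bb'}Z_{H,b}Z_{H,b'}^\top$. It has span $O(Br^4)=O(nr)$. Call the answer $\hat\Sigma$, and let $X_b=\ip{v_b}{Z_{H,b}}$. Since $S^\top\one=\one$,
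\[
v^\top(\hat\Sigma-\Sigma)v=\E\,(SX)^\top(W-\one\one^\top)(SX).
\]
The Cauchy--Schwarz inequality gives $(SX)_i^2\le B^{-1}\sum_bo_{ib}X_b^2/\omega_b^2$. Also $\E X_b^2\le\|v_b\|^2\omega_b$. Summing over $i$, we get $\E\|SX\|^2\le1/B$. Therefore $\|\hat\Sigma-\Sigma\|\le2/r$.

Let $P=P(\hat\Sigma,3/r)$ and $Z'=PZ_H$. Since $\tr\Sigma\le1$, Weyl's inequality shows that $P$ has rank at most $r$. So $Z'$ has span at most $r$. By \eqref{eq:soft}, $(I-P)\Sigma(I-P)\preceq(5/r)I$. Together with \eqref{eq:level}, this gives
\begin{equation}\label{eq:residual}
|\ip v{Z-Z'}|_2\le\frac{H\sqrt2+\sqrt5}{\sqrt r}\le\delta.
\end{equation}

\emph{Stage 3: powers.} Let $V_0=1$. For $j=1,\dots,K$, query the outer product of $V_{j-1}\otimes Z'$ with itself, call the answer $\Sigma'_j$, and set
\[
V_j=P(\Sigma'_j,1/r)\,(V_{j-1}\otimes Z').
\]
By induction, $\|V_j\|\le1$ and $V_j$ has span at most $r$. Each of these $K$ queries has span at most $r^4$.

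In one last round, query $V_i\otimes V_k$, $V_i\otimes Z'\otimes V_k$ and $V_i\otimes Z$ for all $0\le i,k\le K$. This query has span $O(K^2r^3+Knr)$. Altogether the cascade has $H+K+3=O(\lambda)$ rounds, and its width is
\[
O\big(\lambda(nr+r^4)\big)=O\big(L\lambda^5/\eps+\lambda^9/\eps^4\big).
\]

\emph{Accuracy.} Fix $h$ and take $v=\Psi(h)$. Define the random variables
\[
z=\ip vZ,\qquad a=\ip v{Z'},\qquad b_j=\ip{v^{\otimes j}}{V_j},\qquad e_j=ab_{j-1}-b_j,
\]
with $b_0=1$. The variables $z$, $a$ and $b_j$ lie in $[-1,1]$. We have $|z-a|_2\le\delta$ by \eqref{eq:residual}, and $|e_j|_2\le r^{-1/2}\le\delta$ by \eqref{eq:soft}. Telescoping gives $a^j-b_j=\sum_{i=1}^je_ia^{j-i}$, so $|a^j-b_j|_2\le j\delta$. Put
\[
\zeta_j=b_j+\sum_{i=1}^je_ib_{j-i}+j(z-a)b_{j-1}.
\]
This is a linear function of the last query, with coefficients that depend only on $v$. So the answers determine $\E\zeta_j$. Moreover,
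\[
z^j-\zeta_j=\big[z^j-a^j-ja^{j-1}(z-a)\big]+j(z-a)(a^{j-1}-b_{j-1})+\sum_{i=1}^je_i(a^{j-i}-b_{j-i}).
\]
By Taylor's formula, the first term has mean absolute value at most $j^2\delta^2/2$. By the Cauchy--Schwarz inequality, the other two have mean absolute values at most $j^2\delta^2$ and $j^2\delta^2/2$. Hence $|\E z^j-\E\zeta_j|\le2j^2\delta^2$.

Finally, let $p$ and $q$ have the same answers. The bounds above hold under each of them, with the same value of $\E\zeta_j$. By \eqref{eq:series} and $\sum_{j\ge1}j^22^{-j}=6$,
\[
|\Jac(h,p)-\Jac(h,q)|\le\frac\eps5+24\delta^2\le\frac{2\eps}5,
\]
as claimed. \qed

\subsection*{Proof of Corollary~\ref{cor:cs}}

Take $U=[0,1]^d$ and $\psi_y(u)=\sum_i\big(u_iC_i(1,y)+(1-u_i)C_i(0,y)\big)$. Decode by rounding each coordinate and applying the rule of the reduction. Fix $p$. If the decoded prediction has regret above $\eps$, then some rounded decision is not Bayes-optimal. The excess risk is then at least half the smallest nonzero gap $|\E_{y\sim p}[C_i(1,y)-C_i(0,y)]|$. So this surrogate is $\eps$-calibrated, and $d\ge d_\eps(G)$. The stated orders follow from Theorems~\ref{thm:F} and~\ref{thm:J}. \qed

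\end{document}
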